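# A SHORT PROOF OF THE MALLAT–PAPANICOLAOU–ZHANG THEOREM ON LOCALLY STATIONARY PROCESSES

Claude

*Autonomous unpublished manuscript*

A covariance operator is nearly diagonal in a local cosine basis when its symbol is bounded and smooth at a time scale $l(t)$ and a frequency scale $1/l(t)$, where $l$ is bounded away from zero and globally Hölder of exponent $\alpha<1/2$. We give a short proof of this theorem of Mallat, Papanicolaou and Zhang. A single inequality on the oscillation of $l$ controls the sizes of the windows and their distances. The decay of the matrix is obtained from that of a one-dimensional Fourier transform, without using any mixed derivative of the symbol.

### Contents

1. Introduction
2. Locally stationary processes
3. Scope of the argument

Appendix A. Proof of Theorem 2.2

Appendix B. Proof of Proposition 3.1

*AMS subject classifications.* Primary 62M15; secondary 42C40, 47G30.

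*Key words and phrases.* Local stationarity, local cosine bases, pseudodifferential operators, almost diagonalization.

**1. Introduction.** The Fourier transform diagonalizes the covariance of a stationary process. When the statistics drift, one may cut the time axis into intervals on which the drift is small and use cosines on each of them. Mallat, Papanicolaou and Zhang [6] call a process locally stationary when such a basis, with slowly varying interval lengths, gives a covariance matrix that decays rapidly off the diagonal. Their main result, Theorem 2.3 of [6], derives this property from bounds on the symbol of the covariance at a scale $l(t)$ that is bounded away from zero and Hölder of exponent less than $1/2$. The difficulty is that $l(t)$ may be unbounded, so that windows of very different sizes interact.

Almost diagonalization at a fixed scale is well understood. Gröchenig [3] obtains it for Gabor frames from an identity between matrix elements and the short-time Fourier transform of the symbol. Gröchenig and Rzeszotnik [4] transfer it to local Fourier bases built on a lattice. Rochberg and Tachizawa [10] had earlier applied local trigonometric bases to elliptic operators. Variable scales belong to the calculus of Hörmander [5], whose symbol classes have been characterized with adapted wave packets by Pilipović and Prangoski [9]. For the theorem of [6] itself, we know of no proof other than the original one, which combines an induction on the window lengths with an integration by parts in two variables.

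We show here that both of these steps can be avoided. The Hölder condition bounds the ratio of the extreme values of $l$ on an interval in terms of a fractional power of the same ratio, and solving this inequality gives all the geometric information that is needed. A matrix element is then estimated by integrating in one variable only, time or frequency, while the other is held fixed. Apart from basic Fourier analysis, the only result that we quote is the classical fact that local cosines form an orthonormal basis.

Section 2 gives the definitions and states the theorem. Section 3 compares the two proofs and records an extension. The whole proof of the theorem is in Appendix A.

**2. Locally stationary processes.** Consider a real, centered process $X(t)$. Its covariance operator $T$ has kernel $R(t,s)=E\{X(t)X(s)\}$, and hence is symmetric for the inner product $\langle f,g\rangle=\int f\bar g$. We write $\hat f(\omega)=\int f(t)e^{-i\omega t}\,dt$. Section 2.1 describes the bases in which $T$ is represented, and Section 2.2 gives the conditions on its symbol.

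2.1. *Local cosine bases.* Let $(a_p)_{p\in\mathbb Z}$ be an increasing sequence, unbounded in both directions, and put $I_p=[a_p,a_{p+1}]$ and $l_p=a_{p+1}-a_p$. Fix a $C^\infty$ function $\beta\ge0$ that vanishes for $x\le-1$, equals $1$ for $x\ge1$ and satisfies $\beta^2(x)+\beta^2(-x)=1$. The windows are

$$g_p(t)=\beta\left(\frac{t-a_p}{\eta_p}\right)\beta\left(\frac{a_{p+1}-t}{\eta_{p+1}}\right),\qquad \eta_p=\frac{\min(l_{p-1},l_p)}{2}. \tag{1}$$

Since $\eta_p+\eta_{p+1}\le l_p$, only adjacent windows overlap. They are mirror images on their overlap, and $\sum_p g_p^2=1$. These are the hypotheses of the following classical theorem [2, 7], of which a detailed account is given in [1].

THEOREM 2.1 (Coifman, Meyer and Malvar). *With $\xi_{p,k}=\pi(k+\frac12)/l_p$, the functions*

$$\phi_{p,k}(t)=\sqrt{\frac{2}{l_p}}\;g_p(t)\cos[\xi_{p,k}(t-a_p)],\qquad p\in\mathbb Z,\quad k=0,1,2,\dots, \tag{2}$$

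*form an orthonormal basis of $\mathbf L^2(\mathbb R)$.*

The next definition is that of [6].

DEFINITION 1. We call $X$ locally stationary when some local cosine basis has the following two properties. First, there are $\mu<1$ and $D>0$ with

$$\frac{\max(l_p,l_q)}{\min(l_p,l_q)}\le D|p-q|^\mu\qquad\text{whenever } p\ne q. \tag{3}$$

Second, to each $n>1$ corresponds a constant $Q_n$ such that, for all indices,

$$|\langle T\phi_{p,k},\phi_{q,j}\rangle|\le\frac{Q_n}{(1+|p-q|^n)\,(1+|\max(l_p,l_q)(\xi_{p,k}-\xi_{q,j})|^n)}. \tag{4}$$

2.2. *Pseudodifferential covariances.* The symbol $\Lambda(t,\omega)$ of $T$, denoted $\Lambda_1$ in [6], is the Fourier transform of $R(t,t-\tau)$ in $\tau$. For smooth, compactly supported $f$ we thus have

$$Tf(t)=\frac1{2\pi}\int_{-\infty}^{+\infty}\Lambda(t,\omega)\hat f(\omega)e^{i\omega t}\,d\omega. \tag{5}$$

The following is Theorem 2.3 of [6], with the same hypotheses and conclusion.

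THEOREM 2.2 (Mallat, Papanicolaou and Zhang). *Let $l$ be a function on $\mathbb R$ such that, for some $A$ and some $\alpha<\frac12$,*

$$\delta=\inf_{t\in\mathbb R} l(t)>0,\qquad |l(t)-l(s)|\le A|t-s|^\alpha\quad\text{for all } t\ne s. \tag{6}$$

*Assume that for all integers $k,j\ge0$ there is a constant $A_{k,j}$ for which the symbol of the covariance of $X$ obeys*

$$|\partial_t^k\partial_\omega^j\Lambda(t,\omega)|\le A_{k,j}\,l(t)^{j-k}\qquad\text{on }\mathbb R^2. \tag{7}$$

*Then $X$ is locally stationary.*

The proof, in Appendix A, is organized around two numbers attached to a pair of modulated windows. The first, $u$, is their frequency difference multiplied by the shorter length. The second, $v$, is their time difference divided by the longer length. The matrix element decays faster than any power of $1+|u|+|v|$, uniformly in the two lengths, whereas the denominator in (4) grows at most like a power of this quantity.

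**3. Scope of the argument.** We now say which parts of the proof are inherited and which steps are removed. We then note that some hypotheses play no role in the decay estimate.

3.1. *Comparison with the original proof.* From Appendix B of [6] we keep the basis, the exponent $\mu=\alpha/(1-\alpha)$, the splitting of cosines into exponentials and the expression of a matrix element as a double integral. The estimates are different.

In [6], property (3) is proved by induction (Lemma B.1), and a further summation of lengths gives a lower bound for the distance between two windows (inequality (91) there). Our Lemma A.1 replaces both arguments. It does not refer to the partition, and can be viewed as a quantitative form of the slow variation and temperance conditions of [5].

The integration by parts in [6] requires integral bounds for all mixed derivatives of a product of four factors, namely a window, the Fourier transform of another window, the symbol and $e^{it\omega}$ (Lemmas B.2 and B.3). Powers of both lengths must be followed through this expansion. In our Lemma A.2, only one window and the symbol are differentiated, in a single variable. The factor $e^{it\omega}$ merely shifts the point at which a Fourier transform is evaluated. Equal positions or equal frequencies need no separate treatment. The devices behind this lemma are standard: the shift is handled by Peetre's inequality, and treating decay in time and in frequency separately is customary for wave packets (see, for example, [8]).

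For an integer $n$, our constant $Q_n$ involves the symbol only through $A_{\nu,0}$ and $A_{0,\nu}$ with $\nu\le4n$. The number of frequency derivatives used in [6] tends to infinity as $\alpha\to\frac12$.

3.2. *Nonsymmetric operators.* The study of filtered white noise in [6] uses (4) for an operator that need not be symmetric. A small addition to the proof covers this case, as well as larger Hölder exponents.

PROPOSITION 3.1. *Let $T$ be any operator of the form* (5) *with a $C^\infty$ symbol. Suppose that* (6) *holds with $0\le\alpha<1$ and that* (7) *holds whenever $k=0$ or $j=0$. Then there is a local cosine basis that satisfies* (4) *for every $n>1$, and satisfies inequality* (3) *with $\mu=\alpha/(1-\alpha)$.*

This is proved in Appendix B. The restriction $\alpha<\frac12$ in Theorem 2.2 thus serves only to make $\mu<1$, as Definition 1 requires.

## APPENDIX A

**Proof of Theorem 2.2.** We may suppose that $\alpha\ge0$: if $\alpha<0$, letting $s\to\infty$ in (6) shows that $l$ is constant. Put $\mu=\alpha/(1-\alpha)$, so that $0\le\mu<1$. For a compact interval $J$, let $M_J$ and $m_J$ be the supremum and infimum of $l$ on $J$, and let $\rho_J=M_J/m_J$. These numbers are finite and positive by (6).

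LEMMA A.1. *Let $B=(1+A\delta^{\alpha-1})^{1/(1-\alpha)}$. If $|J|\le\lambda M_J$ with $\lambda\ge1$, then*

$$\rho_J\le B\lambda^\mu. \tag{8}$$

PROOF. By (6), $M_J\le m_J+A(\lambda M_J)^\alpha$. Dividing by $m_J\ge\delta$ gives

$$\rho_J\le1+A\delta^{\alpha-1}(\lambda\rho_J)^\alpha\le(1+A\delta^{\alpha-1})(\lambda\rho_J)^\alpha.$$

Solving for $\rho_J$ gives (8). □

*The basis.* Start from $a_0=0$ and set $a_{p+1}=a_p+l(a_p)$ for $p\ge0$ and $a_{p-1}=a_p-l(a_p)$ for $p\le0$. Each step is at least $\delta$, so the intervals $I_p$ cover $\mathbb R$ and (1), (2) define a local cosine basis.

Each $l_p$ is a value taken by $l$ on $I_p$. A union $J$ of $\lambda$ consecutive intervals therefore has $|J|\le\lambda M_J$, and (8) applies to it. For $p\neq q$, the choice $\lambda=|p-q|+1\le2|p-q|$ proves (3). The choice $\lambda=3$ gives, with $c=3^\mu B$,

$$c^{-1}\le\frac{l(t)}{l_p}\le c\qquad\text{for }t\in I_{p-1}\cup I_p\cup I_{p+1}, \tag{9}$$

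and this set contains the support of $g_p$. The rescaled window

$$h_p(x)=g_p(a_p+l_px)=\beta\left(\frac{l_p}{\eta_p}\,x\right)\beta\left(\frac{l_p}{\eta_{p+1}}\,(1-x)\right)$$

vanishes outside $[-\frac12,\frac32]$, and its two dilation factors are at most $2c$ by (9). Each derivative of $h_p$ is thus bounded uniformly in $p$. Hence the $h_p$ form a bounded subset of the Schwartz space $\mathscr S$, and so do their Fourier transforms.

*The matrix elements.* For real $\xi$, let $\psi_{p,\xi}(t)=l_p^{-1/2}g_p(t)e^{i\xi t}$. It suffices to prove that, for all $p,q$ and all real $\xi,\zeta$,

$$|\langle T\psi_{p,\xi},\psi_{q,\zeta}\rangle|\le\frac{Q_n'}{(1+|p-q|^n)\,(1+|\max(l_p,l_q)(\xi-\zeta)|^n)}. \tag{10}$$

Indeed, $\phi_{p,k}$ is a combination of the two functions $\psi_{p,\pm\xi_{p,k}}$ with coefficients of modulus $1/\sqrt2$, and $|\pm\xi_{p,k}\pm\xi_{q,j}|\ge|\xi_{p,k}-\xi_{q,j}|$ for all choices of signs. So (10) implies (4) with $Q_n=2Q_n'$. Since $T$ is symmetric, we may suppose that $l_q\le l_p$. Put

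$$r=\frac{l_q}{l_p},\qquad u=l_q(\xi-\zeta),\qquad v=\frac{a_q-a_p}{l_p},\qquad W=1+|u|+|v|.$$

Insert $\hat\psi_{p,\xi}(\omega)=l_p^{1/2}e^{-i(\omega-\xi)a_p}\hat h_p(l_p(\omega-\xi))$ in (5), and substitute $t=a_q+l_qx$ and $\omega=\xi+y/l_p$. This gives the absolutely convergent integral

$$|\langle T\psi_{p,\xi},\psi_{q,\zeta}\rangle|=\frac{\sqrt r}{2\pi}\left|\iint h_q(x)\,\hat h_p(y)\,\sigma(x,y)\,e^{i(ux+vy+rxy)}\,dx\,dy\right|, \tag{11}$$

where $\sigma(x,y)=\Lambda(a_q+l_qx,\ \xi+y/l_p)$. For $x$ in the support of $h_q$, any $y$ and any $\nu\ge0$, (7) and (9) show that

$$|\partial_x^\nu\sigma|\le A_{\nu,0}\left(\frac{l_q}{l(t)}\right)^\nu\le A_{\nu,0}\,c^\nu,\qquad|\partial_y^\nu\sigma|\le A_{0,\nu}\left(\frac{l(t)}{l_p}\right)^\nu\le A_{0,\nu}\,(cr)^\nu. \tag{12}$$

As $r\le1$, these bounds are uniform, and the next lemma applies.

LEMMA A.2. *Let $f_1,f_2$ lie in a bounded subset of $\mathscr S$ and let $0<r\le1$. Let $\sigma$ be smooth, with $|\partial_x^\nu\sigma|\le K$ and $|\partial_y^\nu\sigma|\le K$ on $\operatorname{supp}f_1\times\operatorname{supp}f_2$ for $0\le\nu\le N$. Then for all real $u,v$,*

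$$\left|\iint f_1(x)f_2(y)\,\sigma(x,y)\,e^{i(ux+vy+rxy)}\,dx\,dy\right|\le\frac{C}{(1+|u|+|v|)^N},$$

*where $C$ depends only on $N$, $K$ and the bounded set.*

PROOF. The two variables play the same role, so we may suppose that $|u|\ge|v|$. Fix $y\in\operatorname{supp}f_2$. The function $x\mapsto f_1(x)\sigma(x,y)$ and its first $N$ derivatives have uniformly bounded $\mathbf L^1$ norms. Its Fourier transform at $z$ is therefore at most $C'(1+|z|)^{-N}$ in modulus. The integral in $x$ is this transform at $z=-(u+ry)$. Since $1+|u|\le(1+|u+ry|)(1+|y|)$, the double integral is bounded by

$$C'\int\frac{|f_2(y)|}{(1+|u+ry|)^N}\,dy\le\frac{C'}{(1+|u|)^N}\int(1+|y|)^N|f_2(y)|\,dy. \tag{13}$$

The last integral is uniformly bounded, and $1+|u|+|v|\le2(1+|u|)$. □

For each integer $N\ge0$ we thus have a constant $C_N$, independent of $p,q,\xi,\zeta$, such that

$$|\langle T\psi_{p,\xi},\psi_{q,\zeta}\rangle|\le C_NW^{-N}. \tag{14}$$

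*The denominator.* Let $J$ be the smallest interval containing $I_p$ and $I_q$. Since $l_q\le l_p\le M_J$,

$$|J|\le|a_q-a_p|+l_p=(1+|v|)\,l_p\le WM_J,$$

and Lemma A.1 gives $\rho_J\le BW^\mu$. Between $a_p$ and $a_q$ lie $|p-q|$ intervals of the partition, each of length at least $m_J$. Hence

$$|p-q|\le\frac{l_p}{m_J}\,|v|\le\rho_JW\le BW^{1+\mu},\qquad l_p|\xi-\zeta|=\frac{l_p}{l_q}\,|u|\le\rho_JW\le BW^{1+\mu}. \tag{15}$$

The denominator in (10) is therefore at most $4B^{2n}W^{2n(1+\mu)}$. Taking any integer $N\ge2n(1+\mu)$ in (14), for instance $N=\lceil4n\rceil$, proves (10) and the theorem. □

## APPENDIX B

**Proof of Proposition 3.1.** Appendix A uses (7) only in (12), where $k=0$ or $j=0$. With $N\ge2n(1+\mu)$, its estimates hold for every $0\le\alpha<1$. Symmetry was used only to arrange that $l_q\le l_p$. It thus remains to prove (10) when $r=l_q/l_p>1$.

Formulas (11) and (12) are still valid, and the pure derivatives of $\sigma$ of order $\nu$, in either variable, are $O(r^\nu)$. If the derivatives of a function of orders $\nu\le N$ have $\mathbf L^1$ norms $O(r^\nu)$, then its Fourier transform is $O((1+|z|/r)^{-N})$, uniformly in $r$. We may therefore repeat the proof of Lemma A.2, replacing $|u+ry|$ by $|u/r+y|$ on the left of (13) and $|u|$ by $|u/r|$ on the right. This gives

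$$|\langle T\psi_{p,\xi},\psi_{q,\zeta}\rangle|\le C_N\sqrt r\;\widetilde W^{-N},\qquad\widetilde W=1+\frac{|u|+|v|}{r}=1+l_p|\xi-\zeta|+\frac{|a_q-a_p|}{l_q}.$$

Here $\widetilde W$ is the quantity $W$ of Appendix A with the two windows exchanged. The last step of that appendix shows that $\sqrt r\le\rho_J\le B\widetilde W^\mu$ and that the denominator in (10) is at most $4B^{2n}\widetilde W^{2n(1+\mu)}$. Any integer $N\ge2n(1+\mu)+\mu$ then gives (10). □
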